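# The Token Threshold of Lightning Self-Attention: Stability and Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Henry, Marchetti and Kohn proved that inputs of three tokens identify a generic lightning self-attention network of any depth. We show that this result has no robust version at any fixed length. For $l$ layers and widths at least $l+1$, we construct two networks with weights of norm at most $2$ that are doubly exponentially close (in $l$) on all inputs of $l$ tokens in the unit ball, and doubly exponentially far apart on $l+1$ orthonormal tokens. The example is optimal. For every architecture, we determine the exact length from which approximating a non-degenerate network forces approximating it at all lengths. The degree of the function space increases strictly up to this length and is constant afterwards. Our main tool is a tropical recursion that computes the norm of every network up to a constant factor.

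## 1 Introduction and Related Work

Removing the softmax from self-attention yields *lightning* self-attention, whose layers are cubic polynomial maps. The functions computed by a given architecture form a semi-algebraic set, its *neuromanifold*. The dimension and the degree of this set govern covering numbers, and hence sample complexity (Marchetti et al., 2025).

An attention network accepts sequences of any length $t$, so one architecture has many neuromanifolds. The results of Henry et al. (2025) suggest that $t$ hardly matters. For $t\ge3$ and at any depth, a generic function determines the so-called virtual weights up to rescaling (their Theorem 3.7). Thus its values on three tokens determine its values on all sequences, and their dimension formula does not involve $t$.

Training, however, fits a function only approximately. In this work, we ask how many tokens are needed for *approximate* agreement to carry over to longer sequences. Expanding a network of depth $l$ shows that each monomial involves at most $(3^l+1)/2$ tokens, so this many suffice. We prove that the answer for wide networks is exactly $l+1$.

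The closest work besides Henry et al. (2025) is that of Alexandr et al. (2026), who show that the variety of a single layer is the same for all $t\ge2$ up to linear isomorphism. For normalized attention, Konda (2026) proves generic identifiability and quantifies how ill-conditioned the recovery of weights becomes at a fixed length. Our instability concerns the function itself, and disappears once the length is large enough. Length generalization from exact agreement is studied by Ahuja & Mansouri (2024). Over finite vocabularies, Izzo et al. (2025) bound the required training length for Transformers with one or two layers, and Yang et al. (2026) give exponential bounds at fixed precision. These results do not cover deep lightning self-attention.

### 1.1 Summary of Contributions

Let $\alpha_i$ be the largest rank allowed for the attention matrix of layer $i$. Our results single out the *token threshold*

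$$\tau=\min\{\,l+1,\ \alpha_1,\ \alpha_2+1,\ \dots,\ \alpha_l+l-1\,\}.\tag{1}$$

For every $t<\tau$, we construct networks that converge to a fixed network on $t$ tokens and diverge on $t+1$ tokens (Section 3.1).

We then estimate the norm of an arbitrary network from both sides (Section 3.2). From this we deduce that the construction is optimal: for $t\ge\max\{2,\tau\}$, convergence to a non-degenerate network on $t$ tokens implies convergence uniformly over all lengths (Section 3.3).

Finally, we show that the degree of the neuromanifold stabilizes exactly at $t=\tau$, and that the Euclidean closedness known for one layer fails for deeper networks (Section 3.4).

## 2 Lightning Self-Attention

An architecture consists of positive integers $d=d_0,d_1,\dots,d_l$ and $a_1,\dots,a_l$. Its $i$-th layer is $X\mapsto V_iXX^\top A_iX$, where the columns of $X$ are the tokens, $V_i\in\mathbb R^{d_i\times d_{i-1}}$, and $A_i\in\mathbb R^{d_{i-1}\times d_{i-1}}$ has rank at most $a_i$. Thus $\alpha_i=\min\{a_i,d_{i-1}\}$.

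We use the *virtual weights* of Henry et al. (2025). With $L_i=V_i\cdots V_1$ and $L_0=\mathrm{Id}$, these are $M_i=L_{i-1}^\top A_iL_{i-1}$ and $L=L_l$. They satisfy $\operatorname{rk}M_i\le\alpha_i$, and the network is

$$\varphi(X)=LX_l,\qquad X_0=X,\qquad X_i=X_{i-1}X_{i-1}^\top M_iX_{i-1}.\tag{2}$$

Multiplying $M_i$ by $c$ multiplies $\varphi$ by $c^{3^{l-i}}$, which can be absorbed into $L$. We call this *rescaling*.

Let $\|\cdot\|$ be the operator norm. For a linear combination $f$ of networks, put

$$\|f\|_t=\sup\{\|f(X)\| : X\in\mathbb R^{d\times t},\ \|X\|\le1\},\qquad \|f\|_\infty=\sup_t\|f\|_t.$$

We have $f(XU)=f(X)U$ whenever $UU^\top=\mathrm{Id}$. Hence $\|f\|_t$ is non-decreasing in $t$, and $\|f\|_\infty=\|f\|_d$.

**Definition 1.** A network $\psi$ is *stably identified by $t$ tokens* if $\|\varphi_n-\psi\|_t\to0$ implies $\|\varphi_n-\psi\|_\infty\to0$ for all networks $\varphi_n$ with the same architecture.

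By equivalence of norms in finite dimension, $\|\cdot\|_t$ can be replaced here by the mean squared error on $t$ Gaussian tokens.

Write $s_i(x)=x^\top M_ix$. On a single token, $\varphi(x)=Lx\prod_i s_i(x)^{3^{l-i}}$.

**Definition 2.** A network is *non-degenerate* if it does not vanish identically on single tokens. Equivalently, $L\neq0$ and no $M_i$ is skew-symmetric.

This condition is generic and allows attention matrices of rank one. Throughout, $\Lambda^rB$ denotes the matrix of $r\times r$ minors of $B$. It is multiplicative in $B$ by the Cauchy–Binet formula.

## 3 Results

### 3.1 Lower Bound

We begin with the example. Let $\Pi_r$ be the projection onto the first $r$ coordinates, and let $E_r=e_re_{r+1}^\top-e_{r+1}e_r^\top$. For $t<\tau$, consider

$$M_i=\begin{cases}\Pi_{t-i}+\varepsilon^{2^i}E_{t+1-i}& i<t,\\ \Pi_1+\varepsilon^{1-2^t}E_1& i=t,\\ \Pi_1& i>t.\end{cases}\tag{3}$$

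Let every $V_i$ have ones on its diagonal and zeros elsewhere. We call this network $\varphi_\varepsilon$, and we let $\psi$ be the network obtained by deleting the skew-symmetric terms.

**Theorem 3.1.** *Let $1\le t<\tau$ and $0<\varepsilon\le3^{-l}$. Both networks belong to the architecture, $\|\psi\|_1=\|\psi\|_\infty=1$, and*

$$\|\varphi_\varepsilon-\psi\|_t\le2\cdot3^l\varepsilon,\qquad \|\varphi_\varepsilon(e_1,\dots,e_{t+1})\|\ge1/\varepsilon.$$

*They can be realized with all $A_i$ and $V_i$ of norm at most $\max\{2,\varepsilon^{-3(2/3)^t}\}$.*

*Proof.* See Appendix A.1. ∎

Intuitively, $E_r$ makes the $r$-dimensional volume of a layer's output depend on the $(r+1)$-dimensional volume of its input. The first layer senses the $(t+1)$-dimensional volume, which is zero on $t$ tokens. Each further layer passes this information down by one dimension, until it reaches the norm of the output.

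When $\tau=l+1$ and $l\ge10$, we may take $t=l$ and $\varepsilon=2^{-(3/2)^l/3}$, so that all weights have norm at most $2$. For $l=16$, the networks differ by less than $10^{-57}$ on all inputs of $16$ tokens in the unit ball, and by more than $10^{65}$ on $17$ orthonormal tokens.

If all $\alpha_i\ge2$, arbitrarily small perturbations make both networks satisfy the hypotheses of Henry et al. (2025, Theorem 3.7). So no uniform stability estimate holds below $\tau$, even among the networks covered by that theorem.

### 3.2 The Size of a Network

We now show that information can never travel faster than in the example. For a matrix of polynomials $f$, let $|f|$ be the largest modulus of a coefficient. We write $|f|_t$ when the number of tokens needs to be specified. Put

$$m_r(M)=|\Lambda^rM|,\qquad p_r(M)=|\det(Z^\top MZ)|,$$

where $Z$ is a $d\times r$ matrix of variables. The second quantity can be far smaller than the first. For instance, $p_1$ vanishes on skew-symmetric matrices.

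Given $t$, set $y_{0,r}=1$ for $r\le t$ and $y_{0,r}=0$ for $r>t$. Set $y_{i,0}=1$ and, for $i,r\ge1$,

$$y_{i,r}=y_{i-1,r}\cdot\max\big\{\,p_r(M_i)\,y_{i-1,r}^2,\ \ m_r(M_i)\,y_{i-1,r-1}\,y_{i-1,r+1}\big\}.\tag{4}$$

**Theorem 3.2.** *There is a constant $\kappa$, depending only on $d,d_l,l,t$, such that for all complex virtual weights and all $1\le r\le t$,*

$$\kappa^{-1}m_r(L)\,y_{l,r}\le|\Lambda^r\varphi|_t\le\kappa\,m_r(L)\,y_{l,r}.$$

*Proof.* See Appendix A.2. We pass to weights that are Laurent series, and evaluate the network on an input whose tokens have incommensurable sizes. On this input the leading terms cannot cancel, and the estimate becomes an identity. ∎

The first term of Equation 4 is a cubic law, like the one behind rank collapse (Dong et al., 2021). The second couples $r$ only to $r\pm1$. Since $t$ enters only through the initial condition, its influence moves by at most one index per layer.

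**Corollary 3.3.** *Let $\alpha_1,\dots,\alpha_l$ be positive integers, define $\tau$ by Equation 1, and let $T\ge t\ge\tau$. There is a constant $\kappa$ such that $|\varphi|_T\le\kappa|\varphi|_t$ for all complex virtual weights with $\operatorname{rk}M_i\le\alpha_i$.*

*Proof.* See Appendix A.3. ∎

### 3.3 Stable Identifiability

Corollary 3.3 shows that the zero network is stably identified by $\tau$ tokens. A difference of two networks is in general not a network, so other targets need a further argument. We now state our main result.

**Theorem 3.4.** *Fix any architecture and let $t\ge2$. Every non-degenerate network is stably identified by $t$ tokens if and only if $t\ge\tau$.*

*Proof.* Necessity is Theorem 3.1. For sufficiency, see Appendix A.4. Two tokens determine the limiting layers up to the first one of rank one. After that layer, diverging skew-symmetric weights may leave additional terms in the limit. We show that such terms strictly increase the norm of the output, so they must vanish on $t$ tokens. By Corollary 3.3, they then vanish at all lengths. ∎

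From a learning perspective, each additional layer of a wide network costs one additional token of training length, while a narrow layer caps this cost. The obstruction occurs at targets of low rank, towards which Henry et al. (2025) suggest that training may be biased.

### 3.4 Geometry

Let $\mathcal M_t$ be the neuromanifold on $t$ tokens, and let $\mathcal Z_t$ be its Zariski closure in complex projective space. The threshold is invisible to the dimension, but it is recorded by the degree.

**Corollary 3.5.** *Suppose that all $\alpha_i\ge2$. The varieties $\mathcal Z_t$, $t\ge2$, are birational to each other, and*

$$\deg\mathcal Z_2<\deg\mathcal Z_3<\dots<\deg\mathcal Z_\tau=\deg\mathcal Z_{\tau+1}=\cdots.$$

*Proof.* See Appendix A.5. ∎

The additional limit terms mentioned above also show that closedness (Henry et al., 2025, Theorem 3.4) does not extend to deep networks.

**Proposition 3.6.** *If $t,l,\alpha_1,\alpha_2\ge2$, then $\mathcal M_t$ is not closed in the Euclidean topology.*

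*Proof.* See Appendix A.6. ∎

## 4 Conclusions and Future Work

We have determined the number of tokens needed for stable identification of lightning self-attention. It grows with depth, although the number needed for generic exact identification does not.

Our upper bounds have limitations. The constants in Section 3.2 are not explicit, and Theorem 3.4 gives no rate of convergence. That theorem also leaves open nonzero targets with a skew-symmetric virtual weight. The lower bound is a worst-case statement, and we do not know whether gradient descent finds networks like $\varphi_\varepsilon$. Finally, the threshold remains to be determined for several heads and for skip connections.

## References

- K. Ahuja and A. Mansouri. On provable length and compositional generalization. arXiv:2402.04875, 2024.
- Y. Alexandr, H. Duan, and G. Montúfar. Algebraic invariants of lightning self-attention. arXiv:2604.15632, 2026.
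- J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- J. R. Bunch and B. N. Parlett. Direct methods for solving symmetric indefinite systems of linear equations. *SIAM J. Numer. Anal.* 8, 1971.
- Y. Dong, J.-B. Cordonnier, and A. Loukas. Attention is not all you need: pure attention loses rank doubly exponentially with depth. *ICML*, 2021.
- N. W. Henry, G. L. Marchetti, and K. Kohn. Geometry of lightning self-attention: identifiability and dimension. *ICLR*, 2025. arXiv:2408.17221.
- Z. Izzo, E. Nichani, and J. D. Lee. Quantitative bounds for length generalization in transformers. arXiv:2510.27015, 2025.
- P. V. Konda. The identifiability and observability of deep normalized attention. arXiv:2610.09620, 2026.
- M. Lejeune-Jalabert and B. Teissier. Clôture intégrale des idéaux et équisingularité. *Ann. Fac. Sci. Toulouse Math.* 17, 2008.
- G. L. Marchetti, V. Shahverdi, S. Mereta, M. Trager, and K. Kohn. Algebra unveils deep learning: an invitation to neuroalgebraic geometry. *ICML*, 2025.
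- D. Mumford. *Algebraic Geometry I: Complex Projective Varieties*. Springer, 1976.
- T. A. Springer. Quadratic forms over fields with a discrete valuation I. *Indag. Math.* 17, 1955.
- A. Yang, P. Bergsträßer, G. Zetzsche, D. Chiang, and A. W. Lin. Length generalization bounds for transformers. arXiv:2603.02238, 2026.

## A Proofs of Theoretical Results

We write $[r]=\{1,\dots,r\}$ and $[r]'=[r-1]\cup\{r+1\}$. The minor of $B$ with rows $I$ and columns $J$ is $B(I,J)$.

### A.1 Proof of Theorem 3.1

**The weights.** Since $t<\tau$, we have $t\le l$ and $\alpha_j\ge t+2-j$ for all $j$. The matrix $M_i$ involves only the first $\max\{t+2-i,1\}$ coordinates, and this number is at most each of $\alpha_1,\dots,\alpha_i$. So $M_i$ is realized by taking for $A_i$ the same block padded with zeros. The same applies to $\psi$. All weights of $\psi$ have norm $1$ and $\psi(e_1)=e_1$, so $\|\psi\|_1=\|\psi\|_\infty=1$.

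Put $\beta=\varepsilon^{1-2^t}$. For $t\ge2$, dividing $A_t$ by $\beta$ and multiplying $A_1$ by $\beta^{1/3^{t-1}}$ preserves $\varphi_\varepsilon$ and gives the stated bound on the weights. For $t=1$, we already have $\|A_1\|\le1+\varepsilon^{-1}\le\varepsilon^{-2}$.

**Inputs of $t$ tokens.** Let $\|X\|\le1$. For $i<t$ we have $\|M_i\|\le1$, so $\|X_i\|\le1$. Put $w_i=\|\Lambda^{t+1-i}X_i\|$. Then $w_0=0$, because $X$ has $t$ columns.

Fix $1\le i<t$, and let $r=t+1-i$ and $\gamma=\varepsilon^{2^i}$. If $u,v$ are the basis vectors indexed by $[r]$ and $[r]'$, then

$$\Lambda^rM_i=\gamma(uv^\top-vu^\top)+\gamma^2\Pi$$

for an orthogonal projection $\Pi$. With $Y=\Lambda^rX_{i-1}$, we have $\Lambda^rX_i=YY^\top(\Lambda^rM_i)Y$.

The norm of $Y^\top(uv^\top-vu^\top)Y$ is the area spanned by $Y^\top u$ and $Y^\top v$. It is at most the product of the two largest singular values of $Y$, which equals $\|\Lambda^{r-1}X_{i-1}\|\,\|\Lambda^{r+1}X_{i-1}\|\le w_{i-1}$. Hence $w_i\le\gamma w_{i-1}+\gamma^2$, and by induction

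$$w_i\le i\,\varepsilon^{2^{i+1}}\qquad(0\le i<t).$$

Let $b_i$ be the norm of the contribution of the skew-symmetric part of $M_i$ to $X_i$. Then $b_i\le\varepsilon$ for $i<t$, and $b_i=0$ for $i>t$. The same area estimate gives $b_t\le\beta w_{t-1}\le(t-1)\varepsilon$.

Let $\delta_i$ be the distance between the $i$-th states of $\varphi_\varepsilon$ and $\psi$. The states of $\psi$ have norm at most $1$, so expanding the cubic map gives $1+\delta_i\le(1+\delta_{i-1})^3+b_i$. Therefore

$$\log(1+\delta_l)\le\sum_i3^{l-i}b_i\le3^l\varepsilon\sum_{i\ge1}i\,3^{-i}\le3^l\varepsilon\le1,$$

and $\delta_l\le2\cdot3^l\varepsilon$.

**The input $(e_1,\dots,e_{t+1})$.** For $0\le i<t$, the following hold by induction:

- the rows of $X_i$ are pairwise orthogonal;
- row $j$ is $e_j^\top$ for $j\le t-i$;
- row $t+1-i$ is $\varepsilon^{2^{i+1}-2}e_{t+1}^\top$.

Indeed, $M_i$ keeps the first $t-i$ rows, exchanges the next two with factors $\pm\varepsilon^{2^i}$, and erases the others. The matrix $X_{i-1}X_{i-1}^\top$ is diagonal, with ones in its first $t+1-i$ positions.

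It follows that the first row of $X_t$ is $e_1^\top+\varepsilon^{-1}e_{t+1}^\top$. Each later layer cubes the norm of this row, and $L$ retains it. ∎

### A.2 Proof of Theorem 3.2

Let $\mathbb K=\mathbb C((\varepsilon))$, with the absolute value $|a|=2^{-\operatorname{ord}a}$, and let $\mathcal O=\mathbb C[[\varepsilon]]$. The definitions of $|f|$, $m_r$, $p_r$ and $y_{i,r}$ make sense over $\mathbb K$. There, $|fg|=|f||g|$ for scalar polynomials, by Gauss's lemma. We will prove that over $\mathbb K$,

$$|\Lambda^r\varphi|_t=m_r(L)\,y_{l,r},\qquad y_{i,r-1}\,y_{i,r+1}\le y_{i,r}^2.\tag{5}$$

Both sides of the equality are maxima of absolute values of homogeneous polynomials of degree $r(3^l+1)/2$ in the weights. So the theorem follows from the next lemma, a form of the valuative criterion for integral closure (Lejeune-Jalabert & Teissier, 2008).

**Lemma A.1.** *Let $F=\max_j|f_j|$ and $G=\max_j|g_j|$, for finitely many homogeneous complex polynomials of one common degree. If $F\le G$ on $\mathbb K^n$, then $F\le\kappa G$ on $\mathbb C^n$, with the usual modulus, for some $\kappa$.*

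*Proof.* Otherwise, by homogeneity, the semi-algebraic set $\{(W,s):\|W\|\le1,\ s>0,\ G(W)<sF(W)\}$ has a limit point with $s=0$. By curve selection (Bochnak et al., 1998, Proposition 8.1.13), some analytic arc $(W(\varepsilon),s(\varepsilon))$ starts at this point and lies in the set for small $\varepsilon>0$. Along it, $G$ vanishes to higher order than $F$. Hence $G<F$ at the point $W(\varepsilon)\in\mathbb K^n$, a contradiction. ∎

The next lemma is the reason why Equation 4 involves only adjacent indices. Its proof uses pivots of size one and two, as in Bunch & Parlett (1971).

**Lemma A.2.** *Let $M\in\mathbb K^{d\times d}$, and let $Z$ be a $d\times(r+1)$ matrix of variables. Then $|(Z^\top MZ)([r],[r]')|=m_r(M)$.*

*Proof.* Cauchy–Binet gives the upper bound. It suffices to find columns $z_1,\dots,z_{r+1}\in\mathcal O^d$ at which the bound is attained. We induct on $r$. For $r=1$, use basis vectors. For $r\ge2$, we may assume $m_r(M)\ne0$ and, after scaling, $m_1(M)=1$.

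If $M\bmod\varepsilon$ is not skew-symmetric, it is non-degenerate on some line. Otherwise, it is non-degenerate on some plane. After a constant change of basis, the leading $s\times s$ block $B$ of $M$ is therefore invertible over $\mathcal O$, with $s\in\{1,2\}$.

The Schur complement $M'$ of $B$ has entries in $\mathcal O$, so $m_k(M')$ is non-increasing in $k$, with $m_0=1$. Row and column operations over $\mathcal O$ give

$$m_r(M)=m_r(\mathrm{Id}_s\oplus M')=m_{r-s}(M').$$

Take $z_j=e_j$ for $j\le s$. If $r=s=2$, take $z_3=e_2$, so that the minor is $\det B$. If $r>s$, take the remaining columns in the span of $e_{s+1},\dots,e_d$. The minor is then $\det B$ times the corresponding minor of order $r-s$ for $M'$, and the induction hypothesis applies. ∎

**A generic input.** Let $Z$ now be a $d\times t$ matrix of variables, and let $\eta_1,\dots,\eta_t$ be further variables. Assign $|Z_{jk}|=1$ and $1>|\eta_1|>\dots>|\eta_t|>0$, with $2,|\eta_1|,\dots,|\eta_t|$ multiplicatively independent. Giving each polynomial the largest absolute value of its terms defines a non-archimedean absolute value on $\mathbb K(Z,\eta)$. Put

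$$\mathbb F=\mathbb K(Z,\eta_1^2,\dots,\eta_t^2),\qquad D=\operatorname{diag}(\eta_1,\dots,\eta_t),\qquad\eta_J=\prod_{j\in J}\eta_j.$$

We use a parity argument in the style of Springer (1955). For row vectors over $\mathbb F$ indexed by the $r$-subsets of $[t]$, let $b(x,x')=\sum_Jx_Jx'_J\eta_J^2$. If $x_J\neq0$, the exponent of $|\eta_j|$ in $|x_J^2\eta_J^2|$ is $2$ modulo $4$ exactly when $j\in J$. The nonzero terms of $b(x,x)$ thus have distinct absolute values, and

$$|b(x,x)|=\max_J|x_J\eta_J|^2.\tag{6}$$

In particular, $|b(x,x')|^2\le|b(x,x)|\,|b(x',x')|$.

Suppose that $\Delta=PD^2P^\top$ is diagonal, with $P$ over $\mathbb F$, and write $\Delta_J=\Delta(J,J)$. The form $\sum_Jx_Jx'_J\Delta_J=b(x\Lambda^rP,x'\Lambda^rP)$ satisfies the same inequality. Taking basis vectors for $x'$ gives

$$\Big|\sum_Jx_J^2\Delta_J\Big|=\max_J|x_J^2\Delta_J|.\tag{7}$$

We evaluate the network at $X=ZD$. By induction, $X_i=ZP_iD$, where $P_0=\mathrm{Id}$ and

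$$G_i=Z^\top M_iZ,\qquad P_i=H_{i-1}G_iP_{i-1},\qquad H_i=P_iD^2P_i^\top.$$

These matrices are over $\mathbb F$, and $H_i=H_{i-1}G_iH_{i-1}G_i^\top H_{i-1}$.

Call a symmetric $t\times t$ matrix $H$ *graded* if, for every $r\le\operatorname{rk}H$, the minor $H([r],[r])$ is strictly larger in absolute value than all other minors of order $r$. Put $c_r(H)=|H([r],[r])|$, with $c_0=1$ and $c_r=0$ for $r>t$. If all entries of $N-\mathrm{Id}$ have absolute value less than $1$, then so do those of $\Lambda^rN-\mathrm{Id}$. Congruence by such an $N$, or by its inverse, therefore preserves gradedness and all $c_r$. The matrix $H_0=D^2$ is graded.

**Lemma A.3.** *Every $H_i$ is graded. Writing $c_r=c_r(H_i)$, we have $c_{r-1}c_{r+1}\le c_r^2$ and, for $i<l$,*

$$c_r(H_{i+1})=\max\{p_r(M_{i+1})^2c_r^3,\ m_r(M_{i+1})^2c_{r-1}c_rc_{r+1}\}.$$

*Proof.* Suppose that $H=H_i$ is graded, of rank $\rho$. Gaussian elimination gives $H=N\Delta N^\top$ over $\mathbb F$, with $\Delta$ diagonal and $N$ lower unitriangular. For $j>r$, the entry $N_{jr}$ is

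$$H([r-1]\cup\{j\},[r])\,/\,H([r],[r])$$

if $r\le\rho$, and zero otherwise. These entries have absolute value less than $1$, so $\Delta$ is graded.

Put $h_r=|\Delta_{rr}|$ and $h_{t+1}=0$. Then $c_r=h_1\cdots h_r$, and $h_r>h_{r+1}$ for $r\le\rho$. This proves the inequality. It also shows that $|\Delta_J|\le c_{r-1}h_{r+1}$ for every $r$-subset $J\ne[r]$, with equality for $J=[r]'$.

Let $M=M_{i+1}$, $p_r=p_r(M)$, $m_r=m_r(M)$ and $G=(ZN)^\top M(ZN)$. The entries of $ZN-Z$ have absolute value less than $1$, so any polynomial over $\mathbb K$ has the same absolute value at $ZN$ as at $Z$. By Cauchy–Binet and Lemma A.2,

$$|G(I,J)|\le m_r,\qquad|G([r],[r])|=p_r,\qquad|G([r],[r]')|=m_r\quad\text{if }r<t.$$

Now $H_{i+1}=N\Theta N^\top$ with $\Theta=\Delta G\Delta G^\top\Delta$, and

$$\Theta(I,I')=\Delta_I\Delta_{I'}\sum_JG(I,J)\,G(I',J)\,\Delta_J.$$

For $r>\rho$ these minors vanish, in agreement with the claim. For $r\le\rho$, put $\omega(I)=|\Delta_I|^2\max_J|G(I,J)^2\Delta_J|$. Then $|\Theta(I,I')|^2\le\omega(I)\omega(I')$, and Equation 7 gives $|\Theta(I,I)|=\omega(I)$. The estimates above yield

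$$\omega([r])=c_r^2\max\{p_r^2c_r,\ m_r^2c_{r-1}h_{r+1}\}=\max\{p_r^2c_r^3,\ m_r^2c_{r-1}c_rc_{r+1}\}.$$

For $I\ne[r]$, they yield

$$\omega(I)\le(c_{r-1}h_{r+1})^2m_r^2c_r=\frac{h_{r+1}}{h_r}\,m_r^2c_{r-1}c_rc_{r+1}\le\frac{h_{r+1}}{h_r}\,\omega([r]).$$

So either all minors of order $r$ of $\Theta$ vanish, or the leading one strictly dominates. Thus $\Theta$ and $H_{i+1}$ are graded, and $c_r(H_{i+1})=\omega([r])$. ∎

**Conclusion.** Let $Y=\Lambda^r\varphi(ZD)=\Lambda^r(LZP_l)\Lambda^rD$, and let $|Y|$ be the largest absolute value of its entries. Equation 6, applied to each row, gives $|Y|^2=|YY^\top|$. Moreover,

$$YY^\top=\Lambda^r(LZ)\,\Lambda^rH_l\,\Lambda^r(LZ)^\top.$$

Distinct minors of $Z$ share no monomial, so the largest entry in each column of $\Lambda^r(LZ)$ has absolute value $m_r(L)$. Since $H_l$ is graded, we obtain $|Y|=m_r(L)\,c_r(H_l)^{1/2}$.

By Lemma A.3, the numbers $c_r(H_i)^{1/2}$ obey Equation 4, with initial values $|\eta_1\cdots\eta_r|$ for $r\le t$. Let all $|\eta_j|$ tend to $1$ through admissible values. These numbers then tend to $y_{i,r}$, while $|Y|$ tends to $|\Lambda^r\varphi|_t$. This proves Equation 5. ∎

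### A.3 Proof of Corollary 3.3

Parametrize each $M_i$ as a product of a $d\times\alpha_i$ and an $\alpha_i\times d$ matrix. By Lemma A.1 and Equation 5, it suffices to show that, over $\mathbb K$, the value $y_{l,1}$ is the same for $t$ and for $T$ tokens.

By Equation 4, the two arrays agree at $(i,r)$ whenever $r\le t-i$. If $t\ge l+1$, we are done. Otherwise $t\ge\alpha_i+i-1$ for some $i$, so the arrays agree at $(i-1,r)$ for all $r\le\alpha_i$. We claim that they agree at $(i,r)$ for every $r$, and hence at all later layers.

For $r<\alpha_i$ this follows from Equation 4, and for $r>\alpha_i$ both values are zero. For $r=\alpha_i$, we can write $\Lambda^rM_i=uv^\top$. Then $\det(Z^\top M_iZ)=(u^\top\Lambda^rZ)(v^\top\Lambda^rZ)$, so $p_r(M_i)=|u||v|=m_r(M_i)$. The inequality in Equation 5 now gives $y_{i,r}=m_r(M_i)\,y_{i-1,r}^3$ in both arrays. ∎

### A.4 Proof of Theorem 3.4

We use a formula from Henry et al. (2025, Appendix A.6). On the input $(x_1,x)$, the part of the first output token that is linear in $x_1$ is

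$$Lx\cdot s_1(x)^{3^{l-1}-1}\prod_{i\ge2}s_i(x)^{3^{l-i}}\cdot x^\top M_1x_1.\tag{8}$$

Indeed, $X_1=xx^\top M_1X$ modulo terms of degree at least two in $x_1$, and layer $i$ sends $uw^\top$ to $(w^\top w)\,s_i(u)\,uw^\top$.

When Equation 8 is nonzero, exactly one of its irreducible factors involves $x_1$. This factor is $x^\top M_1x_1$ if $\operatorname{rk}M_1\ge2$, and $q^\top x_1$ if $M_1=kq^\top$.

**Lemma A.4.** *If $M$ is real and $\operatorname{rk}M\ge2$, then $X\mapsto XX^\top MX$ is dominant on two tokens, meaning that its image is Zariski dense.*

*Proof.* The form $x^\top Mz$ is irreducible and involves both arguments, so $(x^\top Mz)(z^\top Mx)\ne(x^\top Mx)(z^\top Mz)$ as polynomials. Hence $G=X^\top MX$ is invertible for some real $X$ with two columns.

A vector $\dot X$ in the kernel of the differential at $X$ satisfies $\dot XG=-X(\dot X^\top MX+X^\top M\dot X)$. So $\dot X=XB$ for a real matrix $B$ with $B=-G^{-1}(B+B^\top)G$. In the Frobenius norm,

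$$\|B+B^\top\|_F^2=\operatorname{tr}B^2=\tfrac14\|B+B^\top\|_F^2-\tfrac14\|B-B^\top\|_F^2.$$

This forces $B=0$, so the differential is invertible. ∎

Now let $t\ge\max\{2,\tau\}$. Let $\psi$ be non-degenerate, with virtual weights $M_i^*,L^*$, and suppose that $\|\varphi_n-\psi\|_t\to0$. Put $T=\max\{t,d\}$. It suffices to show that every subsequence has a further subsequence converging to $\psi$ on $T$ tokens. We pass to subsequences freely, omit the index $n$, and mark limits with a bar. Write $M_i=S_i+\Sigma_i$, with $S_i$ symmetric and $\Sigma_i$ skew-symmetric.

**Step 1: the states converge.** For large $n$ the network $\varphi$ is non-degenerate, so we can rescale to $|S_i|=1$ and assume $S_i\to\bar S_i\neq0$. Convergence on one token then gives $L\to\bar L\ne0$.

By Corollary 3.3, $|\varphi|_T$ is bounded. By Theorem 3.2, so is $y_{l,1}$, computed for $T$ tokens. Since $p_1(M_i)\ge1$, Equation 4 gives $1\le y_{1,1}\le\dots\le y_{l,1}$. Applying Theorem 3.2 to the first $i$ layers, we see that every polynomial map $X_i$ has bounded coefficients.

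Put $\Omega_i=X_{i-1}^\top\Sigma_iX_{i-1}$. Its entries are combinations of $2\times2$ minors of $X_{i-1}$, with coefficients from $\Sigma_i$. Hence $|\Omega_i|_T$ is at most a constant times $m_1(M_i)\,y_{i-1,2}\le y_{i,1}$, and is bounded too. We may therefore assume that all $X_i$ and $\Omega_i$ converge on $T$ tokens, with

$$\bar X_i=\bar X_{i-1}\big(\bar X_{i-1}^\top\bar S_i\bar X_{i-1}+\bar\Omega_i\big).\tag{9}$$

The limit $f=\bar L\bar X_l$ equals $\psi$ on $t$ tokens.

If $\bar X_{i-1}$ is dominant on two tokens, then $\Sigma_i$ is bounded. Otherwise, a nonzero limit $\Sigma$ of $\Sigma_i/|\Sigma_i|$ would satisfy $\bar X_{i-1}^\top\Sigma\bar X_{i-1}=0$, contradicting dominance. Using Lemma A.4 inductively, we obtain an index $j$ such that:

- $M_1,\dots,M_j$ converge;
- $\bar M_1,\dots,\bar M_{j-1}$ have rank at least two;
- $\operatorname{rk}\bar M_j=1$ or $j=l$.

Let $g$ be the network with virtual weights $\bar M_1,\dots,\bar M_j,\bar S_{j+1},\dots,\bar S_l,\bar L$.

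**Step 2: $g=\psi$ at all lengths.** Let $i\le j$, and suppose inductively that the first $i-1$ layers of $g$ and $\psi$ coincide. Let $\theta$ and $\theta^*$ be the networks formed by layers $i,\dots,l$ and the output matrices of $\varphi$ and $\psi$, respectively. On two tokens, $\theta\circ X_{i-1}\to\theta^*\circ\bar X_{i-1}$.

By dominance, precomposition with $\bar X_{i-1}$ is an injective linear map on polynomial maps of a fixed degree. Precomposition with $X_{i-1}$ converges to it. Hence $\theta\to\theta^*$ on two tokens.

Put $\nu=3^{l-i}$ and $h(x)=\bar Lx\prod_{i'>i}\bar s_{i'}(x)^{3^{l-i'}}$, and define $h^*$ likewise from $\psi$. Both are nonzero and homogeneous of degree $\nu$. Equation 8 gives an identity between nonzero polynomial maps:

$$h(x)\,(x^\top\bar M_ix)^{\nu-1}\,x^\top\bar M_ix_1=h^*(x)\,(x^\top M_i^*x)^{\nu-1}\,x^\top M_i^*x_1.$$

We compare the factors involving $x_1$. If $\operatorname{rk}\bar M_i\ge2$, then $M_i^*$ is proportional to $\bar M_i$, and we rescale $\psi$ to make them equal. If $i<l$, the induction continues. If $i=l$, the identity gives $L^*=\bar L$, and we are done.

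If $\bar M_i=kq^\top$, then $i=j$ and $M_j^*=k^*q^\top$ for some $k^*$. The identity becomes

$$(k^\top x)^\nu h(x)=(k^{*\top}x)^\nu h^*(x).$$

At any length, layers $j,\dots,l$ of $g$, followed by $\bar L$, compute

$$X\mapsto\|X^\top q\|^{\nu-1}\,h(Ck)\,q^\top X,\qquad C=XX^\top,$$

and similarly for $\psi$. So we must show that $h(Ck)=h^*(Ck^*)$. If $k^*=ck$, then $h=c^\nu h^*$, and this follows from homogeneity. Otherwise, unique factorization gives $h(x)=(k^{*\top}x)^\nu v$ and $h^*(x)=(k^\top x)^\nu v$ for a constant vector $v$, and it follows from the symmetry of $C$.

If $j=l$, then $f=g$ and the proof is complete. From now on $j<l$ and $\bar M_j=kq^\top$.

**Step 3: the additional terms vanish on $t$ tokens.** Fix a real input of $t$ tokens at which $\psi$ is nonzero, and write $\bar X_j=uw_j^\top$. By Equation 9, $\bar X_i=uw_i^\top$ for $i>j$, where

$$w_i=\bar s_i(u)\|w_{i-1}\|^2w_{i-1}-\bar\Omega_iw_{i-1}.$$

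Since $\bar\Omega_i$ is skew-symmetric, the two summands are orthogonal:

$$\|w_i\|^2=\bar s_i(u)^2\|w_{i-1}\|^6+\|\bar\Omega_iw_{i-1}\|^2.$$

The network $g=\psi$ follows the same recursion from the same $w_j$, without the second summand. Its output is nonzero, so $\bar Lu\ne0$ and $\bar s_i(u)\ne0$ for all $i>j$. Thus any nonzero $\bar\Omega_iw_{i-1}$ would make the output of $f$ strictly larger in norm than that of $\psi$. But the two outputs are equal. Such inputs are dense, so $\bar X_{i-1}\bar\Omega_i=0$ on $t$ tokens for every $i>j$.

**Step 4: they vanish on $T$ tokens.** Let $i>j$. Suppose first that $\alpha_i=1$. Then $\|S_i\|_F^2-\|\Sigma_i\|_F^2=\operatorname{tr}M_i^2=(\operatorname{tr}M_i)^2\ge0$, so $\Sigma_i$ is bounded. Since $\bar X_{i-1}$ has rank at most one at every input, it follows that $\bar\Omega_i=0$.

Suppose now that $\alpha_i\ge2$. The map $X_{i-1}\Omega_i$ is itself a network of depth $i$, with virtual weights $M_1,\dots,M_{i-1},\Sigma_i,\mathrm{Id}$. Its threshold is at most

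$$\min\{i+1,\ \alpha_1,\ \dots,\ \alpha_{i-1}+i-2\}.$$

This is at most $\tau$, because the remaining terms of Equation 1 are all at least $i+1$. By Step 3, this network tends to zero on $t$ tokens. By Corollary 3.3, it tends to zero on $T$ tokens.

Equation 9 now shows that $f=g=\psi$ on $T$ tokens. ∎

### A.5 Proof of Corollary 3.5

Setting the last token to zero defines a linear projection $\pi:\mathcal Z_{t+1}\dashrightarrow\mathcal Z_t$. Its center consists of the maps whose restriction to $t$ tokens is zero.

Consider the complex weights for which $L\ne0$ and every $M_i$ has rank at least two, is not skew-symmetric, and defines a dominant layer on two tokens. They form a Zariski open set. It is non-empty, by Lemma A.4 applied to $M_i=\Pi_2$. If two such networks agree on two tokens, then Equation 8 shows that their first layers agree after rescaling. Dominance lets us cancel this layer, and by induction the networks agree at all lengths. Hence, for $t\ge2$, the map $\pi$ is generically injective, and so birational.

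If $t<\tau$, Theorem 3.1 shows that $\varphi_\varepsilon/\|\varphi_\varepsilon\|_{t+1}$ accumulates at a nonzero map that vanishes on $t$ tokens. Thus the center meets $\mathcal Z_{t+1}$.

If $t\ge\tau$, the inequality of Corollary 3.3 extends to the Euclidean closure of the set of complex networks. This set is constructible, so its Euclidean and Zariski closures coincide. Thus the center misses $\mathcal Z_{t+1}$.

A birational projection from a point lowers the degree of an irreducible variety by its multiplicity at that point, which is positive on the variety and zero off it (Mumford, 1976, §5A). Factor $\pi$ into projections from points, starting from a point of $\mathcal Z_{t+1}$ if the center contains one. The claim follows. ∎

### A.6 Proof of Proposition 3.6

Take the $V_i$ of Section 3.1, together with

$$M_1=\Pi_1+\varepsilon e_2e_2^\top,\qquad M_2=\Pi_1+\varepsilon^{-1}E_1,\qquad M_i=\Pi_1\quad(i>2).$$

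At $\varepsilon=0$ the state $X_1$ has rank at most one, so $X_1^\top E_1X_1$ is divisible by $\varepsilon$. The networks therefore converge to a polynomial map $f$ as $\varepsilon\to0$.

On the input $(e_2,e_1,0,\dots,0)$, we compute $X_2=(e_1,\,e_1-\varepsilon e_2,\,0,\dots,0)$. In the limit, later layers multiply this state by a positive scalar. So the first output token of $f$ is nonzero at this input.

The limit of Equation 8 is nonzero, and its factor involving $x_1$ is $e_1^\top x_1$. If $f$ were a network, its first virtual weight would therefore have the form $ke_1^\top$. Its first output token would then vanish whenever $e_1^\top x_1=0$, which is a contradiction. ∎
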